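# SHARP SOLVABILITY CONDITIONS FOR A GENERAL IMPLICIT ALGORITHM FOR PSEUDOCONTRACTIVE MAPPINGS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the implicit algorithm $x_t=P_C[t\gamma Vx_t+(I-t\mu F)Tx_t]$, under the usual assumptions on $F$ and $V$, when $T$ is a continuous pseudocontractive self-mapping with a fixed point and is not replaced by its resolvent. Whenever the points $x_t$ exist, they converge strongly as $t\to0$. In infinite dimensions they may fail to exist for every $t\in(0,1)$, and we find the exact Lipschitz constant of $T$ up to which existence for small $t$ is guaranteed. For a bounded linear $F$, existence for small $t$ holds for all $C$, $V$ and $T$ if and only if $F$ is a compact perturbation of a multiple of the identity. It also holds when $C$ is given by finitely many strictly feasible convex inequalities with locally Lipschitzian gradients, whereas Hölder continuous gradients do not suffice.

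*2020 Mathematics Subject Classification:* 47H05, 47H09, 47H10, 47J20, 47J25.

*Keywords:* Implicit algorithm, pseudocontractive mapping, fixed points, strongly monotone operator, essential norm, variational inequality.

## 1. Introduction

In what follows, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $P_C$ is the nearest point mapping onto $C$. A mapping $T:C\to C$, with fixed point set $Fix(T)$, is *pseudocontractive* if
$$\langle Tx-Ty,x-y\rangle\le\|x-y\|^2,\quad\forall x,y\in C,$$
that is, if $I-T$ is monotone. Nonexpansive and strictly pseudocontractive mappings are examples. Let $V:C\to H$ be $l$-Lipschitzian and let $F:C\to H$ be $\rho$-Lipschitzian and $\eta$-strongly monotone, where
$$0<\eta\le\rho,\quad 0<\mu<\frac{2\eta}{\rho^2},\quad\gamma>0,\quad 0\le\gamma l<\tau:=1-\sqrt{1-\mu(2\eta-\mu\rho^2)}.\tag{1.1}$$

In 2010, building on work of Yamada [16] and of Marino and Xu [11], Tian [15] studied the equation $x_t=t\gamma Vx_t+(I-t\mu F)Tx_t$ for a nonexpansive $T$ on $H$ and a contraction $V$.

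In 2011, Ceng, Ansari and Yao [4] treated the constrained version
$$x_t=P_C[t\gamma Vx_t+(I-t\mu F)Tx_t],\quad t\in(0,1).\tag{1.2}$$
For a nonexpansive $T$ with a fixed point, they proved that $x_t$ converges strongly, as $t\to0$, to the unique $\tilde x\in Fix(T)$ such that
$$\langle(\mu F-\gamma V)\tilde x,p-\tilde x\rangle\ge0,\quad\forall p\in Fix(T).\tag{1.3}$$

In 2015, Jung [8] reached strictly pseudocontractive mappings by using nonexpansive averages of $I$ and $T$. In 2019, he asked whether these results extend to pseudocontractive mappings [9]. He obtained strong convergence for continuous ones by putting Zegeye's resolvent $T_r$ [17] in the place of $T$.

Both extensions apply the algorithm to a nonexpansive substitute for $T$. On the other hand, no substitute is needed for the classical path $x_t=tu+(1-t)Tx_t$ (see Morales and Jung [12]). For a general $F$, the mapping $(I-t\mu F)T$ need not be pseudocontractive, so the arguments for that path do not apply. We have not found the following question in the literature.

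**Question.** Is the resolvent needed? That is, does (1.2) itself define a net converging to $\tilde x$ when $T$ is a continuous pseudocontractive mapping with a fixed point?

We show that convergence always holds and that the only obstacle is existence. Put
$$L_*=\sqrt{1+\frac{(\mu\eta-\gamma l)^2}{\mu^2(\rho^2-\eta^2)}}\qquad(L_*=\infty\text{ if }\rho=\eta).\tag{1.4}$$
Under (1.1), and for $T$ as in the Question, we prove the following.

1. Any solutions of (1.2) converge strongly to $\tilde x$ as $t\to0$ (Theorem 3.2).
2. If $T$ is $L$-Lipschitzian with $L\le L_*$, solutions exist for small $t$. If $\dim H=\infty$ and $L>L_*$, there are examples with $C$ bounded and $F$, $T$ linear in which (1.2) has no solution for any $t\in(0,1)$ (Corollaries 3.4 and 4.2).
3. If $\dim H=\infty$ and $F$ is a given bounded linear operator, the critical Lipschitz constant for existence is determined by essential norms, and the one for uniqueness by operator norms (Theorem 4.1). Consequently, solutions exist for small $t$ for all $C$, $V$, $T$ exactly when $F$ is a multiple of $I$ plus a compact operator (Corollary 4.3).
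4. Solutions exist for small $t$, for all $F$, $V$, $T$, if $C$ is defined by finitely many strictly feasible convex inequalities with locally Lipschitzian gradients. In infinite dimensions, no Hölder exponent below one suffices (Theorems 3.5 and 4.4).

## 2. Preliminaries and lemmas

For a nonempty closed convex $K\subset H$ and $\Phi:K\to H$, the problem $VI(\Phi,K)$ asks for $x\in K$ with $\langle\Phi x,y-x\rangle\ge0$ for all $y\in K$. Equivalent formulations are $x=P_K(x-\Phi x)$ and $-\Phi x\in N_K(x)$, where $N_K(x)$ is the normal cone.

We write $\operatorname{Lip}(\Phi)$ for the least Lipschitz constant of $\Phi$. With $\chi$ denoting Kuratowski's measure of noncompactness, $[\Phi]$ is the least $c\ge0$ such that $\chi(\Phi(E))\le c\chi(E)$ for all bounded $E\subset K$. The *essential norm* $\|S\|_e$ of a bounded linear operator is its distance from the compact operators. One has $[S]\le\|S\|_e=\|S^*\|_e$. If $\dim H=\infty$, then $\|S\|_e$ is the supremum of $\limsup\|Su_n\|$ over weakly null sequences of unit vectors.

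**Lemma 2.1.** ([10, Chapter III]) *Let $\Phi:K\to H$ be continuous and monotone.*

(i) *If $K$ is bounded, then $VI(\Phi,K)$ has a solution.*

(ii) *If $\Phi$ is $c$-strongly monotone, then for each $e\in H$ the problem $VI(\Phi-e,K)$ has a unique solution, which is a $(1/c)$-Lipschitzian function of $e$.*

**Lemma 2.2.** ([5]) *If $K$ is bounded and $\Phi:K\to K$ is continuous with $[\Phi]<1$, then $\Phi$ has a fixed point.*

The remaining three lemmas are used in Section 4.

**Lemma 2.3.** *Let $Q$ be a bounded, self-adjoint, strongly monotone operator on a separable infinite-dimensional Hilbert space $X$. Every neighborhood of $0$ in $X$ contains a nonempty bounded closed convex set $D$ such that $VI(-Q,D)$ has no solution.*

*Proof.* After passing to the inner product $\langle Q\cdot,\cdot\rangle$, we may assume that $Q=I$ and $X=L^2(0,1)$, with variable $\omega$. By homogeneity, it suffices to treat the weakly compact convex set
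$$D=\{1-\omega+\sqrt\omega\,y:\|y\|\le1\}.$$
If $\xi=1-\omega+\sqrt\omega\,y$ is a solution, then $y$ maximizes $\langle\sqrt\omega\,\xi,\cdot\rangle$ on the unit ball. Thus $\sqrt\omega\,\xi=\lambda y$ for some $\lambda\ge0$, and $\|y\|=1$ if $\lambda>0$. It follows that
$$y(\omega)=\frac{\sqrt\omega\,(1-\omega)}{\lambda-\omega}.$$
For $0\le\lambda<1$ this function is not in $L^2(0,1)$, and for $\lambda\ge1$ it satisfies $\|y\|^2\le1/2$. Both cases are impossible. □

The next lemma uses the fact that nilpotent operators can imitate normal ones; compare Herrero [7].

**Lemma 2.4.** *Let $1<L_0<L$. There are an integer $N$, a nilpotent linear operator $M$ on $\mathbb R^N$, orthonormal vectors $e,e'$ and a number $b>\sqrt{L_0^2-1}$ such that*
$$\|M\|\le L,\quad\langle Mx,x\rangle\le\|x\|^2\ \ (x\in\mathbb R^N),\quad Me=e+be',\quad M^*e=e-be'.$$

*Proof.* Fix $L_1\in(L_0,L)$ and put $b_1=\sqrt{L_1^2-1}$. Let $\psi$ map the unit disc conformally onto the interior of the quadrilateral with consecutive vertices $-1$, $1+ib_1$, $1/2$, $1-ib_1$, with $\psi(0)=0$ and $\psi'(0)>0$. Then $\psi$ extends to a homeomorphism of the closures, and its Taylor coefficients are real by symmetry. Moreover, $|\psi|\le L_1$ and $\operatorname{Re}\psi\le1$, with $\operatorname{Re}\psi=1$ exactly where $\psi=1\pm ib_1$.

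Identify $\mathbb R^N$ with the real polynomials of degree less than $N$, and let $M_Nf$ be the truncation of $\psi f$ to these degrees. Then $M_N$ is nilpotent, $\|M_N\|\le L_1$, and
$$\langle M_N^jf,f\rangle=\int\operatorname{Re}(\psi^j)|f|^2,\quad j=1,2,$$
where the integral is the mean over the unit circle.

Let $a_N\le1$ be the largest eigenvalue of $(M_N+M_N^*)/2$, with a real unit eigenvector $f_N$. This eigenvalue is unchanged by complexification. Testing with complex polynomials $f$ for which $|f|^2$ is a Fejér kernel centered at $\psi^{-1}(1+ib_1)$, we find that $a_N\to1$. Hence the probability densities $|f_N|^2$ concentrate on the set $\{\operatorname{Re}\psi=1\}$, and $\langle M_N^2f_N,f_N\rangle\to1-b_1^2$.

Write $M_Nf_N=a_Nf_N+y_N$ with $y_N\perp f_N$. Then $M_N^*f_N=a_Nf_N-y_N$, so $\langle M_N^2f_N,f_N\rangle=a_N^2-\|y_N\|^2$. Therefore $\|y_N\|\to b_1$. For large $N$, take $M=M_N/a_N$, $e=f_N$ and $be'=y_N/a_N$. □

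The following lemma adapts Gustafson's min-max theorem (see [6]) and an argument of Stampfli [14]. Orthonormal pairs of this kind, for operators that are not scalar plus compact, go back to Brown and Pearcy [3].

**Lemma 2.5.** *Let $\dim H=\infty$, let $k\ge0$, and let $B$ be a bounded linear operator such that $B-kI$ is strongly monotone. Let $L_0>1$ and $b>\sqrt{L_0^2-1}$.*

(i) *If $a-k\le L_0\|aI-B\|_e$ for all $a>k$, then there is $q>0$ such that every closed subspace of finite codimension contains orthonormal vectors $u,u'$ with $\langle B(u+bu'),u\rangle\le k-q$.*

(ii) *If $a-k\le L_0\|aI-B\|$ for all $a>k$, then $H$ contains orthonormal vectors $u,u'$ with $\langle B(u+bu'),u\rangle<k$.*

*Proof.* (i) Let $W\subset\mathbb R^2$ consist of all limits of $(\langle Bu_n,u_n\rangle,\|B^*u_n\|^2)$ along weakly null sequences of unit vectors. Given two such sequences $\{u_n\}$ and $\{v_n\}$, we can thin out the second so that $v_n$ is asymptotically orthogonal to $u_n$, $Bu_n$, $B^*u_n$ and $BB^*u_n$. Normalizing $\sqrt s\,u_n+\sqrt{1-s}\,v_n$ then shows that $W$ is convex. For $(\alpha,\beta)$ in the compact convex set $\overline W$ we have $\alpha>k$ and $\beta\ge\alpha^2$. Put
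$$\Theta(a,\alpha,\beta)=L_0^2\big((a-\alpha)^2+\beta-\alpha^2\big)-(a-k)^2.$$
This function is convex in $a$ and affine in $(\alpha,\beta)$. Its maximum over $\overline W$ is $L_0^2\|aI-B\|_e^2-(a-k)^2$. The maximum is nonnegative for $a>k$ by hypothesis, and for $a\le k$ because $\alpha>k$.

By the minimax theorem [13], some $(\alpha,\beta)\in\overline W$ satisfies $\Theta\ge0$ for all real $a$. The choice $a=\alpha+(\alpha-k)/(L_0^2-1)$ gives $(L_0^2-1)(\beta-\alpha^2)\ge(\alpha-k)^2>0$. Hence
$$\alpha-b\sqrt{\beta-\alpha^2}<k.\tag{2.1}$$
By continuity, (2.1) also holds at a point of $W$. Let $\{u_n\}$ be a corresponding sequence, and write $B^*u_n=\alpha_nu_n-d_nu_n'$, where $u_n'\perp u_n$ is a unit vector and $d_n\to\sqrt{\beta-\alpha^2}>0$. Then $\{u_n'\}$ is weakly null, and
$$\langle B(u_n+bu_n'),u_n\rangle=\alpha_n-bd_n.$$
Projecting $u_n,u_n'$ onto a given closed subspace of finite codimension and orthonormalizing changes them by $o(1)$. So (2.1) proves (i).

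(ii) Repeat the argument with $W=\{(\langle Bu,u\rangle,\|B^*u\|^2):\|u\|=1\}$. This set is convex by Brickman's theorem [1], which states that a pair of real quadratic forms maps the unit sphere of $\mathbb R^n$, $n\ge3$, onto a convex set. □

## 3. The implicit algorithm

The following hypotheses and notation are in force from now on.

- $T:C\to C$ is continuous and pseudocontractive, $Fix(T)\ne\emptyset$, and $A=I-T$.
- $V:C\to H$ is $l$-Lipschitzian, $F:C\to H$ is $\rho$-Lipschitzian and $\eta$-strongly monotone, and (1.1) holds.
- $k=\gamma l$, $m=\mu\eta-k$ and $\sigma=\mu\sqrt{\rho^2-\eta^2}$. By (1.1), we have $k<\tau\le\min\{1,\mu\eta\}$ and $\mu\rho<2$.
- $G=\mu F-\gamma V$. This mapping is $m$-strongly monotone and $2\mu\rho$-Lipschitzian.
- $S_t$ is the set of solutions of (1.2), that is, of $VI(\Phi_t,C)$, where $\Phi_t=A+t(\mu FT-\gamma V)$.

The set $Fix(T)$ is closed and convex [17], so (1.3) has a unique solution $\tilde x$. Put
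$$R=1+3\|G\tilde x\|/m,\qquad C_r=\{x\in C:\|x-\tilde x\|\le r\}.$$
Finally, let $z_t$ be the unique solution of $VI(A+tG,C)$.

**Lemma 3.1.** *Let $c\ge\mu\rho$ and $0<t\le m/(8c^2)$, and let $K$ be $C$ or $C_R$. Suppose that $x\in K$ and $g\in H$ satisfy $\|g-Gx\|\le c\|Ax\|$ and*
$$\langle Ax+tg,y-x\rangle\ge0,\quad\forall y\in K.\tag{3.1}$$
*Then $\|Ax\|\le5cRt\le R$, and (3.1) holds for all $y\in C$.*

*Proof.* Note that $tc\le1/8$ and $\langle Ax,x-\tilde x\rangle\ge0$. Given $\varepsilon>0$, for small $s>0$ the point $y=x-s(Ax+\varepsilon(x-\tilde x))$ is a convex combination of $x$, $Tx$ and $\tilde x$, and $\|y-\tilde x\|\le\|x-\tilde x\|$. So $y\in K$. Inserting it in (3.1), dividing by $s$ and letting $\varepsilon\to0$, we get $\|Ax\|\le t\|g\|$. With $d=\|x-\tilde x\|$, this gives
$$\|Ax\|\le2t\|Gx\|\le2t(\|G\tilde x\|+2cd).\tag{3.2}$$
Next, $y=\tilde x$ in (3.1) gives $\langle g,x-\tilde x\rangle\le0$. By the strong monotonicity of $G$,
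$$md\le\|G\tilde x\|+c\|Ax\|\le\tfrac54\|G\tilde x\|+\tfrac12md.$$
Thus $d<R$, and (3.1) extends to $C$ by convexity. Since $\|G\tilde x\|\le cR/3$, the bound on $\|Ax\|$ follows from (3.2). □

We first show that convergence requires no further hypothesis.

**Theorem 3.2.** *If $0<t\le m/(8\mu^2\rho^2)$, then every $x\in S_t$ satisfies*
$$\|x-Tx\|\le5\mu\rho Rt,\qquad\|x-z_t\|\le\frac{5\mu^2\rho^2R}{m}\,t.$$
*Moreover, $z_t\to\tilde x$ strongly as $t\to0$. Hence $x_n\to\tilde x$ strongly whenever $x_n\in S_{t_n}$ and $t_n\to0$.*

*Proof.* **Step 1.** We prove the estimates. The first is Lemma 3.1 with $g=\mu FTx-\gamma Vx$ and $c=\mu\rho$. The point $x$ solves $VI(A+tG-e,C)$ with $e=t(Gx-g)$. So Lemma 2.1(ii) gives
$$m\|x-z_t\|\le\|g-Gx\|,\tag{3.3}$$
and the second estimate follows.

**Step 2.** We recall the standard proof that $z_t\to\tilde x$ (cf. Browder [2]). Testing the inequality for $z_t$ with $\tilde x$ gives
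$$m\|z_t-\tilde x\|^2\le-\langle G\tilde x,z_t-\tilde x\rangle,\tag{3.4}$$
so $\{z_t\}$ is bounded. Suppose that $t_n\to0$ and that $z_{t_n}$ converges weakly to $p$. By monotonicity, $\langle Ay+t_nGy,y-z_{t_n}\rangle\ge0$, and hence $\langle Ay,y-p\rangle\ge0$ for all $y\in C$. Taking $y=p-sAp$ and letting $s\downarrow0$, we obtain $Ap=0$. Now (1.3) and (3.4) give $z_{t_n}\to\tilde x$. □

We turn to existence, beginning with conditions that apply to every $C$.

**Theorem 3.3.** *Let $a>k$ and $F_a=aI-\mu F$. Assume one of the following:*

(i) *$F_a$ maps bounded subsets of $C$ to relatively compact sets;*

(ii) *$T$ is $L$-Lipschitzian and $L[F_a]<a-k$;*

(iii) *$T$ is $L$-Lipschitzian and $L\operatorname{Lip}(F_a)\le a-k$.*

*Then $S_t\ne\emptyset$ for all sufficiently small $t$. If the inequality in* (iii) *is strict, or if $F_a$ is constant, then $S_t$ is a singleton whenever $ta\le1$.*

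*Proof.* For $ta\le1$, the mapping $\Psi=(1-ta)A+t(aI-\gamma V)$ is continuous and $t(a-k)$-strongly monotone, and
$$\Phi_t=\Psi-tF_aT.$$
The last assertion therefore follows from Lemma 2.1(ii).

For existence, let $c=2a+\mu\rho$ and $t\le m/(8c^2)$, so that $ta<1$. Since $T$ may be unbounded on bounded sets, we truncate it by the projection $P$ onto $C_{2R}$. For $x\in C_R$, put
$$g(x)=aTx-F_aPTx-\gamma Vx.$$
Then $\|g(x)-Gx\|\le c\|Ax\|$ and $A+tg=\Psi-tF_aPT$.

We claim that $VI(A+tg,C_R)$ has a solution. In case (iii), the mapping $A+tg$ is monotone and Lemma 2.1(i) applies. In the other cases, let $J(e)$ solve $VI(\Psi-e,C_R)$. The self-mapping $x\mapsto J(tF_aPTx)$ of $C_R$ is continuous. Its constant $[\,\cdot\,]$ is zero in case (i) and at most $L[F_a]/(a-k)<1$ in case (ii). So Lemma 2.2 proves the claim.

By Lemma 3.1, a solution $x$ also solves $VI(A+tg,C)$, and $Tx\in C_{2R}$. Thus $g(x)=\mu FTx-\gamma Vx$, and $x\in S_t$. □

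Condition (i) always holds when $H$ is finite-dimensional.

**Corollary 3.4.** *If $T$ is $L$-Lipschitzian with $L\le L_*$, then $S_t\ne\emptyset$ for small $t$. If $L<L_*$, then $S_t$ is a singleton for small $t$.*

*Proof.* We have $\operatorname{Lip}(F_a)^2\le(a-\mu\eta)^2+\sigma^2$. Take $a=\mu\eta+\sigma^2/m$. If $\sigma=0$, then $F_a$ is constant. Otherwise,
$$\frac{a-k}{\sqrt{(a-\mu\eta)^2+\sigma^2}}=\sqrt{1+\frac{m^2}{\sigma^2}}=L_*.$$
In both cases Theorem 3.3 applies. □

Regularity of $C$ makes all additional conditions on $F$ and $T$ unnecessary.

**Theorem 3.5.** *Let $C=\{x:\varphi_i(x)\le0,\ 1\le i\le d\}$, where the functions $\varphi_i:H\to\mathbb R$ are convex and have locally Lipschitzian gradients. Suppose that some $x^0$ satisfies $\varphi_i(x^0)<0$ for all $i$. Then $S_t\ne\emptyset$ for small $t$. If $C=H$, then $S_t$ is a singleton for small $t$.*

*Proof.* We freeze the Lagrange multipliers and then recover them by a finite-dimensional fixed point argument.

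The mapping $I-\mu F$ is $(1-\tau)$-Lipschitzian. By Kirszbraun's theorem, $\mu F$ therefore has a $\tau$-strongly monotone and $2$-Lipschitzian extension $B:H\to H$. Let $O$ be a closed ball with center $\tilde x$ and radius $r_0>0$ on which all $\nabla\varphi_i$ are Lipschitzian. Put
$$n_\lambda(x)=\sum_i\lambda_i\nabla\varphi_i(P_Ox),\qquad\lambda\in\Lambda:=\Big\{\lambda\in[0,\infty)^d:\sum_i\lambda_i\le\delta\Big\}.$$
Fix $\varepsilon\in(0,1/2)$ such that $8\varepsilon<mr_0$ and
$$m_1:=\tau(1-2\varepsilon)^2-4\varepsilon(1+2\varepsilon)-k>0.$$
Choose $\delta>0$ so that every $n_\lambda$ is $\varepsilon$-Lipschitzian and bounded by $\varepsilon$. Let $t\le\min\{\varepsilon/10,m/24\}$.

**Step 1.** We solve the problem for fixed $\lambda$. For $x\in C$, the contraction principle gives a unique $g=g_\lambda(x)$ with
$$g=B(x+tg+n_\lambda(x))-\gamma Vx.\tag{3.5}$$
It follows from (3.5) that $g_\lambda(x)$ is $10$-Lipschitzian in $x$, that it is Lipschitzian in $\lambda$ uniformly in $x$, and that
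$$\|g_\lambda(x)-Gx\|\le4t\|Gx\|+4\varepsilon.\tag{3.6}$$
Put $y=x+tg_\lambda(x)+n_\lambda(x)$, and let $\Delta$ denote the difference of values at two points of $C$. Then $\|\Delta y-\Delta x\|\le2\varepsilon\|\Delta x\|$, and so
$$\langle\Delta g_\lambda,\Delta x\rangle\ge\tau\|\Delta y\|^2-2\|\Delta y\|\,\|\Delta y-\Delta x\|-k\|\Delta x\|^2\ge m_1\|\Delta x\|^2.$$
By Lemma 2.1(ii), $VI(A+tg_\lambda,C)$ has a unique solution $x_\lambda$, and $x_\lambda$ is continuous in $\lambda$.

**Step 2.** We estimate the multipliers at $x_\lambda$. The argument for (3.3), together with (3.6) and $\operatorname{Lip}(G)\le3$, gives
$$\|x_\lambda-z_t\|\le8(t\|Gz_t\|+\varepsilon)/m.$$
Since $z_t\to\tilde x$, for small $t$ all $x_\lambda$ lie in $O$, and the vectors $g_\lambda(x_\lambda)$ are bounded uniformly in $t$ and $\lambda$. The vector
$$\nu_\lambda=-Ax_\lambda-tg_\lambda(x_\lambda)\in N_C(x_\lambda)$$
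satisfies $\langle\nu_\lambda,Ax_\lambda\rangle\ge0$, because $Tx_\lambda\in C$. Hence $\|\nu_\lambda\|\le t\|g_\lambda(x_\lambda)\|=O(t)$.

By the multiplier rule, $\nu_\lambda=\sum_i\lambda_i'\nabla\varphi_i(x_\lambda)$ with $\lambda_i'\ge0$ and $\lambda_i'\varphi_i(x_\lambda)=0$. Convexity gives
$$\sum_i\lambda_i'|\varphi_i(x^0)|\le\langle\nu_\lambda,x_\lambda-x^0\rangle=O(t).$$
So $\lambda'\in\Lambda$ for small $t$, uniformly in $\lambda$.

**Step 3.** We find a point of $S_t$. The mapping $\lambda\mapsto\{\lambda'\in\Lambda:n_{\lambda'}(x_\lambda)=\nu_\lambda\}$ has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $\lambda$. For $x=x_\lambda$ we obtain $x+tg_\lambda(x)+n_\lambda(x)=Tx$. By (3.5), $g_\lambda(x)=\mu FTx-\gamma Vx$, and thus $x\in S_t$.

If $C=H$, take $d=0$. For any $x\in S_t$, the vector $g=\mu FTx-\gamma Vx$ satisfies $Tx=x+tg$, and hence (3.5). So $x$ is the unique point found in Step 1. □

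## 4. Sharpness of the conditions

Suppose that $\dim H=\infty$ and that $F$ is linear, $\rho$-Lipschitzian and $\eta$-strongly monotone on all of $H$. Define
$$L_u(F)=\sup_{a>k}\frac{a-k}{\|aI-\mu F\|},\qquad L_e(F)=\sup_{a>k}\frac{a-k}{\|aI-\mu F\|_e},$$
where a quotient with zero denominator is $\infty$. Taking $a=1$ shows that $1<L_u(F)\le L_e(F)$.

**Theorem 4.1.** *Let $H$ and $F$ be as above.*

(i) *If $T$ is $L$-Lipschitzian with $L<L_e(F)$, then $S_t\neq\emptyset$ for small $t$. If $L<L_u(F)$, then $S_t$ is a singleton for small $t$.*

(ii) *If $L>L_e(F)$, there are a bounded closed convex set $C\ni0$, a linear pseudocontractive $T$ with $\|T\|\le L$ and $T(C)\subset C$, and a mapping $V=lI+\text{const}$, such that $S_t=\emptyset$ for every $t\in(0,1)$.*

(iii) *If $L>L_u(F)$, there are $C$, $T$, $V$ of the same kind such that $S_t$ has at least three points for every $t\in(0,1)$.*

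*Proof.* Part (i) follows from Theorem 3.3. For (ii), we force every solution onto a face of $C$ on which (1.2) reduces to the problem in Lemma 2.3. Put $B=\mu F$, and take $N$, $M$, $b$ from Lemma 2.4 with $L_0=L_e(F)$.

**Step 1.** We construct $T$. Choose orthonormal vectors $h,h'$ with $\langle Bh,h'\rangle=0$, and let $E_0$ be their span. By Lemma 2.5(i), we can choose successively $N$-dimensional subspaces $E_1,E_2,\dots$ such that

- $E_n$ is orthogonal to $E_j$, $BE_j$ and $B^*E_j$ for $0\le j<n$;
- $E_n$ contains orthonormal vectors $e_n,e_n'$ with $q_n:=k-\langle B(e_n+be_n'),e_n\rangle\ge q>0$.

Let $Z$ be the closed span of the $E_n$, $n\ge1$, and let $X$ be the closed span of the $e_n$. On $E_n$, let $T$ be an isometric copy of $M$ with $Te_n=e_n+be_n'$. On $Z^\perp$, put $Tx=\langle x,h\rangle h$. Then $T$ is linear and pseudocontractive, $\|T\|\le L$, and $T^N=0$ on $Z$. The numbers $q_n$ are bounded, and the operator $Q$ on $X$ defined by $Qe_n=q_ne_n$ satisfies
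$$\langle A\xi,\xi'\rangle=0,\qquad\langle BT\xi-k\xi,\xi'\rangle=-\langle Q\xi,\xi'\rangle,\quad\forall\xi,\xi'\in X.\tag{4.1}$$

**Step 2.** We construct $C$ and $V$. Put $\vartheta=1-k$, and fix $\delta>0$ with $5\delta^2<\min\{m,\vartheta\}$. The set
$$U=\{z\in Z:\|T^jz\|\le\delta\text{ for all }j\ge0\}$$
is a bounded closed convex neighborhood of $0$ in $Z$, and $T(U)\subset U$. Take $D\subset U\cap X$ from Lemma 2.3, and define
$$C=\operatorname{conv}\big(\{0\}\cup(h+h'+D)\cup(h+U)\big),\qquad\gamma Vx=kx+\vartheta(2h'-h).$$
As the convex hull of three weakly compact convex sets, $C$ is weakly compact. Since $T$ maps the second and third of these sets into $h+U$, we have $T(C)\subset C$.

Every $x\in C$ has the form $x=s(h+h'+\xi)+r(h+z)$ with $\xi\in D$, $z\in U$, $s,r\ge0$ and $p:=s+r\le1$. Put $\zeta=s\xi+rz$, so that $\|\zeta\|,\|T\zeta\|\le\delta p$. With $m_0=\langle Bh,h\rangle-k\ge m$, the orthogonality relations give
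$$\begin{aligned}
\langle\Phi_tx,h\rangle&=t(m_0p+\vartheta),\\
\langle\Phi_tx,h'\rangle&=(1-tk)s-2t\vartheta,\\
\langle\Phi_tx,z'\rangle&=\langle A\zeta+t(BT\zeta-k\zeta),z'\rangle,\quad\forall z'\in Z.
\end{aligned}\tag{4.2}$$
Recall that $\|B\|<2$ and $k<1$. Hence $\langle\Phi_tx,\zeta\rangle\ge-3t\delta^2p^2$, and we obtain
$$\langle\Phi_tx,x\rangle\ge\vartheta(tp+s^2-2ts),\tag{4.3}$$
$$\langle\Phi_tx,h+z'\rangle\ge t\vartheta-5\delta^2p,\quad\forall z'\in U.\tag{4.4}$$

**Step 3.** We show that $S_t=\emptyset$. Suppose that $x\in S_t$. Since $0\in C$, we have $\langle\Phi_tx,x\rangle\le0$. By (4.3), $tp\le2ts-s^2\le t^2$. So $p\le t$, and the right side of (4.4) is positive. Testing with $y=s(h+h'+\xi)\in C$ gives $r\langle\Phi_tx,h+z\rangle\le0$, whence $r=0$.

Also $s>0$, because $\langle\Phi_t0,h+h'+\xi\rangle=-t\vartheta<0$. Finally, test with $y=s(h+h'+\xi')$, where $\xi'\in D$. By (4.1) and (4.2),
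$$0\le\langle\Phi_tx,y-x\rangle=-ts^2\langle Q\xi,\xi'-\xi\rangle.$$
Thus $\xi$ solves $VI(-Q,D)$, contrary to the choice of $D$. This proves (ii).

**Step 4.** We prove (iii). Use $L_0=L_u(F)$ and Lemma 2.5(ii) to obtain a single block $E_1$ with $q_1>0$. Then choose $h,h'$ as before, orthogonal to $E_1$, $BE_1$ and $B^*E_1$. Repeat the construction with $Z=E_1$, $X=\mathbb Re_1$ and a segment $D=[-\varepsilon e_1,\varepsilon e_1]\subset U$.

Each $\xi\in\{0,\pm\varepsilon e_1\}$ solves $VI(-Q,D)$. For $x=s(h+h'+\xi)$ we have
$$\langle\Phi_tx,h+h'+\xi\rangle=s\big[1-tk+t(m_0-\langle Q\xi,\xi\rangle)\big]-t\vartheta.$$
By (4.1), $\langle Q\xi,\xi\rangle\le3\delta^2<m$, so this expression vanishes for some $s\in(0,t]$. For that $s$, we have $\langle\Phi_tx,x\rangle=0$. The functional $\langle\Phi_tx,\cdot\rangle$ is nonnegative on $h+h'+D$ by the choice of $\xi$, and on $h+U$ by (4.4). Hence $x\in S_t$, and the three points so obtained are distinct. □

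**Corollary 4.2.** *Let $\dim H=\infty$, and fix constants satisfying* (1.1). *For every $L>L_*$ there is a linear, $\rho$-Lipschitzian and $\eta$-strongly monotone $F$ for which the conclusion of Theorem* 4.1(ii) *holds. Thus* (1.2) *is solvable for small $t$, for all $C$, $F$, $V$ and all $L$-Lipschitzian $T$, if and only if $L\le L_*$.*

*Proof.* We may assume that $\sigma>0$. Let $J$ be a skew-adjoint isometry of $H$, and put $\mu F=\mu\eta I+\sigma J$. Then $\|aI-\mu F\|_e=\sqrt{(a-\mu\eta)^2+\sigma^2}$. The Cauchy–Schwarz inequality, applied to $a-k=(a-\mu\eta)+m$, gives $L_e(F)\le L_*$. Now use Theorem 4.1(ii) and Corollary 3.4. □

**Corollary 4.3.** *Let $H$ and $F$ be as in Theorem* 4.1. *Equation* (1.2) *is solvable for small $t$, for all $C$, $V$ and $T$, if and only if $F-cI$ is compact for some real $c$. It is uniquely solvable for small $t$, for all $C$, $V$ and $T$, if and only if $F$ is a multiple of $I$.*

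*Proof.* If $aI-\mu F$ is compact, then $a\ge\mu\eta>k$. So both conditions are sufficient by Theorem 3.3. If $aI-\mu F$ is never compact, the quotient defining $L_e(F)$ is continuous on $[k,\infty)$ and tends to $1$ at infinity. Hence $L_e(F)<\infty$, and Theorem 4.1(ii) applies. In the same way, $L_u(F)<\infty$ unless $F$ is a multiple of $I$, and then Theorem 4.1(iii) applies. □

The sets in Theorem 4.1 have corners. Our last result shows that the threshold $L_*$ persists for smooth sets that narrowly miss the hypothesis of Theorem 3.5.

**Theorem 4.4.** *Fix constants satisfying* (1.1) *with $\eta<\rho$, and let $L>L_*$ and $0<\alpha<1$. In a separable Hilbert space there are $C$, $F$, $V$, $T$ satisfying the hypotheses listed at the beginning of Section* 3 *such that $T$ is linear with $\|T\|\le L$, the set $C$ is the epigraph of a convex function with $\alpha$-Hölder continuous gradient, and $S_t=\emptyset$ for all sufficiently small $t$.*

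*Proof.* **Step 1.** We define the mappings. Take $N,M,e,e',b$ from Lemma 2.4 with $L_0=L_*$, so that $b>m/\sigma$. For a small $\varepsilon>0$, the numbers $\eta_1=\mu\eta+3\varepsilon$ and $\sigma_1=(\eta_1-k)/b$ satisfy
$$\sqrt{\eta_1^2+\sigma_1^2}+3\varepsilon\le\mu\rho.$$
Define $J$ on $\mathbb R^N$ by $Je=e'$, $Je'=-e$ and $J=0$ on $\{e,e'\}^\perp$. Put $B_0=\eta_1I+\sigma_1J$. Then $\langle B_0Me,e\rangle=\eta_1-\sigma_1b=k$.

Let $Z=L^2((-1,1);\mathbb R^N)$, with variable $\omega$, and let $H=\mathbb R\oplus\mathbb R\oplus Z$. Matrices, and inner products with $e$, act pointwise on $Z$. Put $\theta(r)=\exp(-1/r)$ for $r>0$ and $\theta(r)=0$ otherwise; this function is $1$-Lipschitzian. Define
$$\begin{aligned}
T(r,s,z)&=(r,0,Mz),\\
\gamma V(r,s,z)&=k(r,s,z)+(-1,1,0),\\
\mu F(r,s,z)&=\big(\eta_1r,\ \eta_1s,\ B_0z+\varepsilon[\omega\langle z,e\rangle-\theta(r)(1-\omega^2)]e\big).
\end{aligned}$$
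The term $\varepsilon[\cdots]e$ is $3\varepsilon$-Lipschitzian. Hence $F$ is $\eta$-strongly monotone and $\rho$-Lipschitzian.

**Step 2.** We define $C$. Write $z=\xi e+y$ with $y(\omega)\perp e$. Let $d(s,z)$ be the distance from $(s,z)$ to the cone $\{(s',z'):\|z'\|\le s'\}$. With $p=1+\alpha$ and $w_j=2^{j+2}L^2$, put
$$\varphi(s,z)=\|y\|^p+\sum_{j=0}^{N-1}w_j\big(d(s,M^jz)^p+|s|^p\big),\qquad C=\{(r,s,z):r\ge\varphi(s,z)\}.$$
For a closed convex $K$, the gradient of $\operatorname{dist}(\cdot,K)^p$ is the composition of the $\alpha$-Hölder mapping $u\mapsto p\|u\|^{\alpha-1}u$ with $I-P_K$. So $\varphi$ is convex, $\nabla\varphi$ is $\alpha$-Hölder continuous, and $\nabla\varphi(0)=0$. Using $d(0,z)=\|z\|/\sqrt2$, $M^N=0$ and $d(0,z)^p\le2(d(s,z)^p+|s|^p)$, we get
$$\varphi(0,Mz)\le\sum_{j=0}^{N-1}\frac{w_j}2\,d(0,M^jz)^p\le\varphi(s,z).$$
Hence $T(C)\subset C$. The fixed points in $C$ are $(r,0,0)$ with $r\ge0$, and $G0=(1,-1,0)$. Thus $\tilde x=0$.

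**Step 3.** We locate possible solutions. Suppose that $x=(r,s,z)\in S_t$ for a sequence of values $t\to0$. All asymptotic statements below refer to this sequence. By Theorem 3.2, $x\to0$.

We have $\Phi_tx=\lambda(1,-\nabla\varphi(s,z))$, where $\lambda\ge0$, and $r=\varphi(s,z)$ if $\lambda>0$. With $N_t=I-M+t(B_0M-kI)$, this reads
$$\lambda=t(1+(\eta_1-k)r),\qquad(1-tk)s=t-\lambda\,\partial_s\varphi,$$
$$N_tz+t\varepsilon[\omega\langle Mz,e\rangle-\theta(r)(1-\omega^2)]e+\lambda\nabla_z\varphi=0.\tag{4.5}$$
Therefore $\lambda\sim t$ and $s\sim t$. Since $I-M$ is invertible, also $\|z\|=o(t)$. It follows that $0<r=O(t^p)$, and so eventually
$$0<\theta(r)\le\exp(-1/t).\tag{4.6}$$
Eventually $\|M^jz\|<s$ for all $j$, so only $\|y\|^p$ contributes to $\nabla_z\varphi$.

Let $\Pi$ be the projection of $\mathbb R^N$ onto $e^\perp$. If $y=0$, then (4.5) gives $\xi\,\Pi N_te=0$. As $\Pi N_te\to-be'$, this forces $z=0$, and then (4.5) contradicts (4.6). So $y\ne0$, and
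$$\lambda\nabla_z\varphi=\kappa y,\qquad\text{where }\kappa=\lambda p\|y\|^{\alpha-1}\text{ and }\kappa/t\to\infty.$$

**Step 4.** We derive a contradiction. Applying $\Pi$ to (4.5) gives
$$(\Pi N_t+\kappa I)y(\omega)=-\xi(\omega)\Pi N_te.$$
Since $I-M$ is monotone and $\kappa/t\to\infty$, the operator on the left is eventually $(\kappa/2)$-strongly monotone on $e^\perp$. Hence $y(\omega)=\xi(\omega)v$ for a constant vector $v\perp e$ with $\|v\|=O(1/\kappa)=o(1/t)$.

Because $\langle N_te,e\rangle=0$ and $M^*e=e-be'$, the $e$-component of (4.5) becomes
$$(c_0+c_1\omega)\xi(\omega)=t\varepsilon\theta(r)(1-\omega^2),\tag{4.7}$$
with constants
$$c_0=b\langle v,e'\rangle+O(t\|v\|),\qquad c_1=t\varepsilon(1-b\langle v,e'\rangle).$$
As $\xi\in L^2$ and $\theta(r)>0$, the function $c_0+c_1\omega$ has no zero in $(-1,1)$. Thus $|c_0|\ge|c_1|$. If $|b\langle v,e'\rangle|\le1/2$, then $|c_1|\ge t\varepsilon/2$. Otherwise $|c_0|\ge1/2-o(1)$. In both cases, eventually
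$$|c_0|\ge t\varepsilon/2.\tag{4.8}$$
Since $|c_0+c_1\omega|\ge|c_0|(1-|\omega|)$, it follows from (4.7) and (4.8) that $|\xi|\le4\theta(r)$. By (4.6),
$$\|y\|=\|\xi\|\,\|v\|=O\big(t^{-1}\exp(-1/t)\big).$$
On the other hand, $c_0=O(1/\kappa)$, so (4.8) gives $\kappa=O(1/t)$. Therefore $\|y\|^{1-\alpha}=\lambda p/\kappa$ is bounded below by a positive multiple of $t^2$. These two estimates are incompatible. □

**Remark 4.5.**

(1) Since $L_*>1$, Theorem 3.2 and Corollary 3.4 extend the implicit convergence theorem of [4], with the equation unchanged, from nonexpansive mappings to pseudocontractive mappings with Lipschitz constant at most $L_*$. Theorems 3.2 and 3.5 extend those of [11, 15], where $C=H$, to all continuous pseudocontractive mappings with a fixed point. Corollary 4.2 shows that the resolvent used in [9] cannot be omitted for general $C$ and $F,V:C\to H$.

(2) Existence is lost only in the passage from strictly pseudocontractive to pseudocontractive mappings. Strict pseudocontractivity means that $\langle Ax-Ay,x-y\rangle\ge c\|Ax-Ay\|^2$ for some $c>0$. In that case $\Phi_t$ is strongly monotone for small $t$, with constant $tm-t^2\mu^2\rho^2/(4c)$, and $S_t$ is a singleton.

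(3) Suppose that $F$ is self-adjoint, and let $a_1<a_2$ be the endpoints of the essential spectrum of $\mu F$. The critical constant for existence in Theorem 4.1 is then
$$L_e(F)=\frac{a_1+a_2-2\gamma l}{a_2-a_1}.$$
For an individual linear $F$, the borderline cases $L=L_e(F)$ and $L=L_u(F)$ are not decided by Theorem 4.1.

(4) The explicit counterpart of (1.2), with parameters $\alpha_n\in(0,1)$ tending to $0$, has no such range of Lipschitz constants above one. For $C=H=\mathbb R$, $\mu F=I$, $V=0$ and $Tx=-Lx$ with $L>1$, it reads $x_{n+1}=-(1-\alpha_n)Lx_n$ and diverges unless $x_0=0$.

## References

[1] L. Brickman, *On the field of values of a matrix*, Proc. Amer. Math. Soc., **12** (1961), 61–66.

[2] F. E. Browder, *Existence and approximation of solutions of nonlinear variational inequalities*, Proc. Nat. Acad. Sci. U.S.A., **56** (1966), 1080–1086.

[3] A. Brown and C. Pearcy, *Structure of commutators of operators*, Ann. of Math., **82** (1965), 112–127.

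[4] L.-C. Ceng, Q. H. Ansari and J.-C. Yao, *Some iterative methods for finding fixed points and for solving constrained convex minimization problems*, Nonlinear Anal., **74** (2011), 5286–5302.

[5] G. Darbo, *Punti uniti in trasformazioni a codominio non compatto*, Rend. Sem. Mat. Univ. Padova, **24** (1955), 84–92.

[6] K. E. Gustafson and D. K. M. Rao, *Numerical Range: The Field of Values of Linear Operators and Matrices*, Springer, 1997.

[7] D. A. Herrero, *Normal limits of nilpotent operators*, Indiana Univ. Math. J., **23** (1974), 1097–1108.

[8] J. S. Jung, *An iterative algorithm based on the hybrid steepest descent method for strictly pseudocontractive mappings*, J. Comput. Anal. Appl., **18** (2015), 904–917.

[9] J. S. Jung, *Strong convergence of general iterative algorithms for pseudocontractive mappings in Hilbert spaces*, Nonlinear Funct. Anal. Appl., **24** (2019), 389–406.

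[10] D. Kinderlehrer and G. Stampacchia, *An Introduction to Variational Inequalities and Their Applications*, Academic Press, 1980.

[11] G. Marino and H. K. Xu, *A general iterative method for nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl., **318** (2006), 43–52.

[12] C. H. Morales and J. S. Jung, *Convergence of paths for pseudo-contractive mappings in Banach spaces*, Proc. Amer. Math. Soc., **128** (2000), 3411–3419.

[13] M. Sion, *On general minimax theorems*, Pacific J. Math., **8** (1958), 171–176.

[14] J. G. Stampfli, *The norm of a derivation*, Pacific J. Math., **33** (1970), 737–747.

[15] M. Tian, *A general iterative algorithm for nonexpansive mappings in Hilbert spaces*, Nonlinear Anal., **73** (2010), 689–694.

[16] I. Yamada, *The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings*, in: D. Butnariu, Y. Censor and S. Reich (Eds.), Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, Elsevier, 2001, 473–504.

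[17] H. Zegeye, *An iterative approximation method for a common fixed point of two pseudocontractive mappings*, ISRN Math. Anal., **2011** (2011), Article ID 621901.
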